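\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Sfac}{S_{\mathrm{fac}}}
\newcommand{\cC}{\mathcal C}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{On Lee--Yang Zeros and the Exact Decomposition of Interacting Counts into Independent Latent Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
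\maketitle

\begin{abstract}
When is the total count of an interacting system distributed exactly as a sum of small independent counts? The classical conditions ask that the zeros of its probability-generating polynomial be real, or lie in the left half-plane. We show that an arbitrarily narrow zero-free sector suffices, provided the zeros stay in a fixed annulus and the law is uniformly aperiodic. If the sector is $|\arg z|<\delta\le1$, the polynomial is a product of probability polynomials of degree $O(\delta^{-2}\log(2/\delta))$, however large its own degree. Under these hypotheses the bound is optimal up to the logarithm.

Both side conditions hold for every two-state lattice gas with bounded interactions on a graph of bounded degree. Its particle number is therefore a sum of uniformly bounded independent counts if and only if its Lee--Yang zeros stay away from the positive axis. For the nearest-neighbor Ising ferromagnet on $\Z^d$, $d\ge2$, with free boundary conditions, this happens precisely above the critical temperature. Below it, every decomposition in a large cube has a summand whose range is asymptotically at least the spontaneous magnetization times the volume.

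For two-state gases on $\Z^d$ with bounded finite-range interactions we also prove, with no assumption on the zeros, that a number of independent summands proportional to the volume can be split off. Their factorization entropy is thus extensive at every positive temperature. On bounded-degree expanders this fails: at sufficiently low temperature the Ising count is indecomposable.
\end{abstract}

\section{Introduction}

The law of a count $X\in\{0,\ldots,N\}$ is encoded by its generating polynomial
\begin{equation}
P(z)=\E z^X=\sum_{k=0}^Np_kz^k,\qquad p_k\ge0,\qquad P(1)=1.
\end{equation}
Writing $X$, in distribution, as a sum $Y_1+\cdots+Y_m$ of independent counts amounts to writing
\begin{equation}
P=P_1\cdots P_m
\label{eq:fact}
\end{equation}
with factors that again have nonnegative coefficients. Usually $X$ counts events that are dependent, and the model suggests no such identity. This paper is concerned with the following question.
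\begin{quote}
Can the count of an interacting system nevertheless be reproduced exactly by small independent processes, and how small can they be?
\end{quote}

Two cases are classical. All factors can be taken linear exactly when the zeros of $P$ are real. They can be taken of degree at most two exactly when the zeros lie in the closed left half-plane; see Briggs \cite{Briggs}, Lebowitz, Pittel, Ruelle and Speer \cite{LPRS}, and the recent statistical treatment of Gouri\'eroux and Lu \cite{GL}. Smaller zero-free regions are known to imply many \emph{consequences} of independence, such as central and local limit theorems \cite{LPRS,MS,EF,JPSS}, but these results do not produce a factorization. In another direction, De Angelis \cite{DeAngelis} characterized the polynomials whose high powers have positive coefficients (see also \cite{MSpowers}). Bergweiler and Eremenko \cite{BE} used his theorem to describe the limiting zero distributions of polynomials with positive coefficients. There one is free to move and repeat zeros, whereas \eqref{eq:fact} must use each zero of a given $P$ exactly once.

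\paragraph{Physical motivation}
The counting statistics of free fermions splits into Bernoulli factors, whose total entropy gives the entanglement entropy \cite{KL}. Klich \cite{Klich} asked how much of this independent structure remains beyond free fermions. To measure it he introduced the poset of positive factorizations and the factorization entropy
\begin{equation}
\Sfac(P)=\max_{P=P_1\cdots P_m}\sum_jH(P_j),
\end{equation}
where $H$ is the Shannon entropy of the coefficients. We address his question for classical lattice gases. Here $P$ is the partition function as a function of the fugacity, and in the theory of Yang and Lee \cite{LY} a phase transition occurs when its zeros approach the positive axis.

Besides $\Sfac$ we study the \emph{latent degree}
\begin{equation}
D(P)=\min_{P=P_1\cdots P_m}\max_j\deg P_j,
\label{eq:D}
\end{equation}
where the minimum again runs over positive factorizations. We compare it with the \emph{Lee--Yang angle} $\delta(P)$, the least value of $|\arg\zeta|$ over the zeros $\zeta$ of $P$.

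We prove the following results.
\begin{enumerate}[leftmargin=2em]
\item If the zeros of $P$ lie in a fixed annulus and $P$ is uniformly aperiodic (Definition~\ref{def:class}), then
\begin{equation}
\frac{\pi}{\delta(P)}\le D(P)\le\frac{C}{\delta(P)^2}\log\frac{2\pi}{\delta(P)},
\label{eq:main}
\end{equation}
with $C$ independent of the degree. The lower bound is elementary, and the upper bound is our main theorem (Theorem~\ref{thm:main}). Within this class neither power of $\delta(P)$ can be improved.

\item The bounds \eqref{eq:main} hold for every two-state lattice gas with bounded interactions on a graph of bounded degree (Theorem~\ref{thm:gas}). For the Ising ferromagnet on cubes of $\Z^d$, $d\ge2$, with free boundary conditions, $D(P)$ is bounded above the critical temperature, diverges at it, and is of order $N$ below it (Corollary~\ref{cor:ising}).

\item For every two-state gas on a finite subset of $\Z^d$ with bounded finite-range interactions, $\Sfac(P)$ is of order $N$, whether or not there is a phase transition (Theorem~\ref{thm:extensive}). The observed entropy $H(P)$ is at most $\log(N+1)$.

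\item The geometric assumption in the last statement cannot be dropped. At sufficiently low temperature, the Ising count on a bounded-degree expander has no nontrivial decomposition (Proposition~\ref{prop:expander}).
\end{enumerate}

The idea behind the main theorem is to distribute the zeros among the factors so evenly that each factor behaves like a fractional power of $P$. A saddle-point estimate, uniform in the index of the coefficient, then shows that every factor is positive.

Section~\ref{sec:def} sets out the definitions, and Section~\ref{sec:structure} proves the factorization theorem. Section~\ref{sec:gas} applies it to lattice gases and Markov chains. Section~\ref{sec:entropy} treats factorization entropy, and Section~\ref{sec:open} lists open problems.

\section{Latent degree and the Lee--Yang angle}
\label{sec:def}

We use the terminology of \cite{Klich}, and assume throughout that $P$ is nonconstant and $P(0)>0$.

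\begin{definition}[Positive factorization and atom]
A \emph{probability polynomial} has nonnegative coefficients and value $1$ at $z=1$. A \emph{positive factorization} expresses it as a product of one or more nonconstant probability polynomials. It is a \emph{positive atom} if every such product has a single factor.
\end{definition}

Refining a factorization cannot increase its largest degree, so the minimum in \eqref{eq:D} is attained by a factorization into atoms. The following obstruction is classical.

\begin{proposition}[Angular obstruction]
\label{prop:lower}
Every probability polynomial satisfies $D(P)\ge\pi/\delta(P)$.
\end{proposition}

\begin{proof}
A probability polynomial $Q$ of degree $n\ge1$ has $\im Q(re^{i\theta})>0$ for $r>0$ and $0<\theta<\pi/n$. Hence $\delta(Q)\ge\pi/n$. Apply this to a factor that vanishes at a zero of argument $\delta(P)$.
\end{proof}

Without further hypotheses there is no converse.

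\begin{example}[Large atoms with a wide zero-free sector]
Let $P$ be proportional to $(1+z^2)^k+\epsilon z$, with $k\ge2$ and $\epsilon>0$. As $\epsilon\to0$ its zeros tend to $\pm i$. In a positive factorization into two factors, their supports $A,B$ contain $0$ and satisfy
\[
A+B=\{0,1,2,4,6,\ldots,2k\}.
\]
Say $1\in A$. For every positive $b\in B$, both $b$ and $b+1$ lie in this set, so $B=\{0,1\}$. Then $2k-1\in A$, which is impossible. Thus $P$ is an atom.
\end{example}

This law is almost supported on the even integers. The second condition below excludes such behavior. Put
\[
\omega(r)=\frac{r}{(1+r)^2}.
\]

\begin{definition}[Zero-free aperiodic polynomials]
\label{def:class}
Let $K\ge1$ and $0<a,\delta\le1$. A real polynomial $P$ of degree $N$ with $P(1)=1$ belongs to $\cC(K,a,\delta)$ if each of its zeros satisfies
\begin{equation}
K^{-1}\le|\zeta|\le K,\qquad|\arg\zeta|\ge\delta,
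\tag{Z}\label{eq:Z}
\end{equation}
and if, for all $r>0$ and all real $\theta$,
\begin{equation}
|P(re^{i\theta})|\le P(r)\exp\bigl(-aN\omega(r)(1-\cos\theta)\bigr).
\tag{A}\label{eq:A}
\end{equation}
We call \eqref{eq:A} \emph{uniform aperiodicity}.
\end{definition}

Since $|1+re^{i\theta}|^2=(1+r)^2-2r(1-\cos\theta)$, the polynomial $(1+z)^N$ satisfies \eqref{eq:A} with $a=1$. Both conditions are invariant under the reversal $P(z)\mapsto z^NP(1/z)$.

For a polynomial $Q$ that satisfies \eqref{eq:Z} and is positive on $[0,\infty)$, let
\[
f_Q(w)=\log Q(e^w),\qquad|\im w|<\delta,
\]
be the analytic branch that is real on the real axis. Expanding \eqref{eq:A} at $\theta=0$, and then letting $r\to0$ and $r\to\infty$, gives
\begin{equation}
f_P''(\log r)\ge aN\omega(r),\qquad
\frac{p_1}{p_0}\ge aN,\qquad\frac{p_{N-1}}{p_N}\ge aN.
\label{eq:conseq}
\end{equation}
In particular $f_P'$ increases from $0$ to $N$ along the real axis.

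The letters $c,C$ denote positive constants that may change from line to line. Their dependence on the parameters is specified in each proof.

\section{Structural results}
\label{sec:structure}

\subsection{Balanced splitting of the zeros}

Every real polynomial with bounded zeros has two complementary factors, each of which is close to its square root. The proof uses the pairing and random halving method of discrepancy theory \cite{Matousek}. The logarithmic error is analogous to that in Yulmukhametov's approximation theorem for subharmonic functions \cite{Yul}.

\begin{lemma}[Halving]
\label{lem:half}
Let $R\ge2$, and let $P$ be a monic real polynomial of degree $n\ge4$ with all zeros in $|z|\le R$. Then $P=Q_1Q_2$, where the $Q_i$ are monic and real, $|\deg Q_i-n/2|\le1$, and
\begin{equation}
\log|Q_i(z)|\le\frac12\max_{|w-z|\le1/n}\log|P(w)|+C\log n
\label{eq:half1}
\end{equation}
for $|z|\le R$. If in addition $z$ is at distance at least $1/n$ from the zeros of $P$, then
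\begin{equation}
\Bigl|\log|Q_i(z)|-\frac12\log|P(z)|\Bigr|\le C\log n.
\label{eq:half2}
\end{equation}
The constant $C$ depends only on $R$.
\end{lemma}

\begin{proof}
All constants depend only on $R$. Let $g(z)=\log\max(|z|,1/n)$. We first show that any list of $2m\le n$ points of the disk $|z|\le R$ can be divided into two lists $A,A'$ of length $m$ with
\begin{equation}
\Bigl|\sum_{\zeta\in A}g(z-\zeta)-\sum_{\zeta\in A'}g(z-\zeta)\Bigr|\le C\log n,
\qquad|z|\le R.
\label{eq:disc}
\end{equation}

Let $\Gamma:[0,1]\to[-R,R]^2$ be Hilbert's space-filling curve \cite{Sagan}. It is onto, satisfies $|\Gamma(s)-\Gamma(t)|^2\le C|s-t|$, and carries Lebesgue measure to normalized area. Write the points as $\Gamma(t_1),\ldots,\Gamma(t_{2m})$ with $t_1\le\cdots\le t_{2m}$, and let $I_i=[t_{2i-1},t_{2i}]$. For fixed $z$ put
\[
\rho(t)=\max(|z-\Gamma(t)|,1/n),\qquad
x_i=\log\frac{\rho(t_{2i})}{\rho(t_{2i-1})},\qquad
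\mu_i=\int_{I_i}\frac{dt}{\rho(t)^2}.
\]
Integration with respect to area gives $\sum_i\mu_i\le C\log n$. We claim that
\begin{equation}
\min(|x_i|,x_i^2)\le C\mu_i.
\label{eq:pair}
\end{equation}
Let $\rho_-$ and $\rho_+$ be the minimum and maximum of $\rho$ on $I_i$. If $\rho_+\le2\rho_-$, then
\[
x_i^2\le\frac{(\rho_+-\rho_-)^2}{\rho_-^2}\le\frac{C|I_i|}{\rho_-^2}\le4C\mu_i.
\]
Otherwise let $h=\lfloor\log_2(\rho_+/\rho_-)\rfloor\ge1$. For each $0\le j<h$ there is an open subinterval of $I_i$ on which $2^j\rho_-<\rho<2^{j+1}\rho_-$, and at whose ends $\rho$ takes these two values. Its length is at least $c4^j\rho_-^2$, so it contributes at least $c/4$ to $\mu_i$. These intervals are disjoint, and $|x_i|\le2h$. This proves \eqref{eq:pair}.

Now send one point of each pair $\Gamma(t_{2i-1}),\Gamma(t_{2i})$ to $A$ and the other to $A'$, using independent fair coins. The difference in \eqref{eq:disc} becomes $\sum_i\pm x_i$. By \eqref{eq:pair}, the terms with $|x_i|>1$ contribute at most $C\log n$, and the other terms have $\sum x_i^2\le C\log n$. By Hoeffding's inequality, the latter contribute more than $C'\log n$ in absolute value with probability at most $2n^{-C'^2/(2C)}$. For large $C'$, some outcome therefore works at all points of an $n^{-2}$-net of the disk with at most $Cn^4$ points. The difference is $n^2$-Lipschitz in $z$, so \eqref{eq:disc} follows.

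Apply \eqref{eq:disc} to the real zeros of $P$, and separately to the zeros in the open upper half-plane, after setting aside at most one zero of each kind. Let each zero in the lower half-plane follow its conjugate. Give the leftover conjugate pair, if any, to $Q_1$, and the leftover real zero, if any, to $Q_2$. The degrees then differ by at most two. The sums $U_i(z)=\sum g(z-\zeta)$ over the zeros of $Q_i$ satisfy $|U_1-U_2|\le C\log n$ on the disk.

Finally, $\log|Q_i|\le U_i$, with equality at distance at least $1/n$ from the zeros. Also $U_1(z)+U_2(z)$ is the mean of $\log|P|$ on the circle $|w-z|=1/n$. Both assertions follow.
\end{proof}

\subsection{Coefficient estimates}

We need three analytic estimates. The first is essentially due to Michelen and Sahasrabudhe \cite{MS}, and the reflection argument in its proof is that of Eremenko and Fryntov \cite{EF}.

\begin{lemma}[Third cumulant]
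\label{lem:third}
If $P\in\cC(K,a,\delta)$ and $x$ is real, then $|f_P'''(w)|\le160\,\delta^{-1}f_P''(x)$ for $|w-x|\le\delta/4$.
\end{lemma}

\begin{proof}
Let $u(\xi,y)=\re f_P(\xi+iy)$ and $0<t<\delta/2$. The function $u(\xi,y)-u(\xi,2t-y)$ is harmonic on the strip $0\le y\le t$. It vanishes on $y=t$, is nonnegative on $y=0$ by \eqref{eq:A}, and tends to zero as $\xi\to\pm\infty$. Hence it is nonnegative, and so $u_y(\xi,t)\le0$. Equivalently, $\im f_P'(w)\ge0$ for $0\le\im w\le\delta/2$.

Write $f_P'(x+w)=\sum_mc_mw^m$, with real $c_m$, and put $s=\delta/2$. For $m\ge1$,
\[
c_ms^m=\frac2\pi\int_0^\pi\im f_P'(x+se^{i\phi})\sin m\phi\,d\phi.
\]
Since $|\sin m\phi|\le m\sin\phi$, we get $|c_m|s^m\le mc_1s$. For $|w|\le s/2$ this gives
\[
|f_P'''(x+w)|\le\frac{c_1}{s}\sum_{m\ge2}m^2(m-1)2^{2-m}=\frac{80c_1}{s}.\qedhere
\]
\end{proof}

The next two lemmas are uniform versions of the saddle-point estimates used for large powers in \cite{DeAngelis,MSpowers}.

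\begin{lemma}[Gaussian saddle]
\label{lem:gauss}
Let $\varphi$ be a complex $C^3$ function on $[-\theta_0,\theta_0]$ with $\varphi(0)=\varphi'(0)=0$, $\varphi''(0)=-\sigma^2$ and $|\varphi'''|\le\sigma^2/\theta_0$. If $\sigma\theta_0\ge4$, then
\[
\re\int_{-\theta_0}^{\theta_0}e^{\varphi(\theta)}\,d\theta\ge\frac2\sigma.
\]
\end{lemma}

\begin{proof}
Taylor's formula and the inequality $|e^W-1|\le|W|e^{|W|}$ give
\[
\bigl|e^{\varphi(\theta)}-e^{-\sigma^2\theta^2/2}\bigr|
\le\frac{\sigma^2|\theta|^3}{6\theta_0}e^{-\sigma^2\theta^2/3}.
\]
The right side has integral at most $3/(2\sigma^2\theta_0)\le3/(8\sigma)$. The Gaussian has integral at least $5/(2\sigma)$ over $[-\theta_0,\theta_0]$.
\end{proof}

\begin{lemma}[Poisson saddle]
\label{lem:edge}
For $K\ge1$ and $\alpha>0$ there is $\epsilon=\epsilon(K,\alpha)\in(0,1/2)$ with the following property. Let $Q=\sum q_kz^k$ be a real polynomial of degree $n$ with no zeros in $|z|<1/K$, and suppose that $q_0>0$ and $q_1/q_0\ge\alpha n$. Then for each $1\le k\le\epsilon n$ there is $r>0$ with
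\[
q_kr^k\ge\frac{Q(r)}{3\sqrt k}>0.
\]
\end{lemma}

\begin{proof}
Write $\log(Q(z)/q_0)=\sum_{j\ge1}c_jz^j$. Then $c_1\ge\alpha n$ and $|c_j|\le nK^j/j$. Put $r_1=2k/(\alpha n)$, which is at most $1/(2K)$ when $\epsilon$ is small. For $r\le r_1$,
\[
\sum_{j\ge2}j^2|c_j|r^j\le6nK^2r^2\le\epsilon'k,\qquad
\epsilon'=24K^2\alpha^{-2}\epsilon.
\]
Assume $\epsilon'\le1/10$. Since $c_1r_1\ge2k$, some $r\in(0,r_1]$ solves $\sum_jjc_jr^j=k$, and then $|c_1r-k|\le\epsilon'k$. Consequently
\[
\frac{Q(re^{i\theta})e^{-ik\theta}}{Q(r)}
=\exp\sum_jc_jr^j(e^{ij\theta}-1-ij\theta)
=\exp\bigl(k(e^{i\theta}-1-i\theta)+W\bigr),
\]
with $|W|\le\epsilon'k\theta^2$. Average over $[-\pi,\pi]$, where $1-\cos\theta\ge\theta^2/5$. This gives
\[
\Bigl|\frac{q_kr^k}{Q(r)}-\frac{k^ke^{-k}}{k!}\Bigr|
\le\frac1{2\pi}\int\epsilon'k\theta^2e^{-k\theta^2/10}\,d\theta
\le\frac{C\epsilon'}{\sqrt k},
\]
with $C$ absolute. Since $k^ke^{-k}/k!\ge1/(e\sqrt k)$, it suffices to take $\epsilon$ small.
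\end{proof}

\subsection{Factorization into bounded degrees}

\begin{theorem}[Factorization theorem]
\label{thm:main}
There is $C_0=C_0(K,a)$ such that, with
\[
L=C_0\,\delta^{-2}\log(2/\delta),
\]
every $P\in\cC(K,a,\delta)$ of degree $N\ge L$ is a product of probability polynomials of degree at most $2L+2$, all of whose coefficients are at least $e^{-C_0L}$.

In particular, a probability polynomial of any degree that satisfies \eqref{eq:A} and has its zeros in $K^{-1}\le|z|\le K$ obeys \eqref{eq:main} with $C=C(K,a)$.
\end{theorem}

\begin{proof}
The constants $c,C$ depend only on $K$ and $a$, and not on $C_0$. Take $\epsilon=\epsilon(K,a/2)$ from Lemma~\ref{lem:edge}, and put $r_0=\epsilon/(4K)$ and $R=4/r_0$. Choose the integer $J\ge0$ so that $M=N/2^J$ lies in $[L,2L)$. By increasing $C_0$ we may assume that
\begin{equation}
M\delta^2/\log M\quad\text{exceeds any prescribed constant depending on $K$ and $a$.}
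\label{eq:large}
\end{equation}

\emph{Step 1: the factors.}
Rescale $P$ to be monic. Apply Lemma~\ref{lem:half} to $P$, then to both of its factors, and so on for $J$ rounds. Let $Q=\sum q_kz^k$ be any of the $2^J$ resulting factors, and let $n$ be its degree. It is monic and has no zeros on $[0,\infty)$, so it is positive there.

The ancestor of $Q$ after $j$ rounds has degree $n_j$, where $|n_j-2^{J-j}M|\le2$. Thus $|n-M|\le2$, and
\[
\sum_{j<J}\frac1{n_j}\le\frac2M,\qquad
\sum_{j<J}2^{-(J-1-j)}\log n_j\le C\log M.
\]
The second sum is the accumulated error, since the error of each round is halved in every later round. This is why the result does not depend on $N$. Iterating \eqref{eq:half1} gives, for $|z|\le R-1$,
\begin{equation}
\log|Q(z)|\le2^{-J}\max_{|w-z|\le2/M}\log|P(w)|+C\log M.
\label{eq:block1}
\end{equation}
If also $z$ is at distance at least $1/M$ from the zeros of $P$, iterating \eqref{eq:half2} gives
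\begin{equation}
\bigl|\log|Q(z)|-2^{-J}\log|P(z)|\bigr|\le C\log M.
\label{eq:block2}
\end{equation}
We show that all $q_k$ are positive.

\emph{Step 2: coefficients near the ends.}
Compare the first Fourier coefficients of the two functions in \eqref{eq:block2} on the circles $|z|=1/(2K)$ and $|z|=2K$. We obtain
\[
\Bigl|\frac{q_1}{q_0}-2^{-J}\frac{p_1}{p_0}\Bigr|
+\Bigl|\frac{q_{n-1}}{q_n}-2^{-J}\frac{p_{N-1}}{p_N}\Bigr|\le C\log M.
\]
By \eqref{eq:conseq} and \eqref{eq:large}, both $q_1/q_0$ and $q_{n-1}/q_n$ are at least $an/2$. Lemma~\ref{lem:edge}, applied to $Q$ and to its reversal, gives $q_k>0$ for $k\le\epsilon n$ and for $k\ge(1-\epsilon)n$.

\emph{Step 3: the saddle for the other coefficients.}
Let $\epsilon n<k<(1-\epsilon)n$. The function $rQ'(r)/Q(r)=\sum_\zeta r/(r-\zeta)$ is at most $\epsilon n/2$ at $r_0$, and at least $(1-\epsilon/2)n$ at $1/r_0$. Hence $f_Q'(x)=k$ for some $r=e^x\in[r_0,1/r_0]$.

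If $|w-x|\le\delta/2$, then $e^w$ is at distance at least $c\delta\ge1/M$ from the zeros. So \eqref{eq:block2} bounds the real part of $h=f_Q-2^{-J}f_P$ on this disk. Interior estimates for harmonic functions give
\[
|h''(w)|\le C\delta^{-2}\log M,\qquad
|h'''(w)|\le C\delta^{-3}\log M,\qquad|w-x|\le\delta/4.
\]
By \eqref{eq:conseq}, $\kappa=2^{-J}f_P''(x)$ is at least $cM$. By \eqref{eq:large}, $\sigma^2=f_Q''(x)$ therefore lies in $[\kappa/2,2\kappa]$. Together with Lemma~\ref{lem:third} this yields
\[
|f_Q'''(w)|\le C_1\sigma^2/\delta,\qquad|w-x|\le\delta/4,
\]
for some $C_1=C_1(K,a)\ge4$. We also have
\[
\sigma^2\le\sum_\zeta\frac{r|\zeta|}{|r-\zeta|^2}\le\frac{n}{4\sin^2(\delta/2)}\le M^2.
\]
Put $\theta_0=\delta/C_1$. Then $\sigma\theta_0\ge4$ by \eqref{eq:large}. Lemma~\ref{lem:gauss}, with $\varphi(\theta)=f_Q(x+i\theta)-f_Q(x)-ik\theta$, gives
\begin{equation}
\re\int_{-\theta_0}^{\theta_0}\frac{Q(re^{i\theta})}{Q(r)}e^{-ik\theta}\,d\theta\ge\frac2M.
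\label{eq:central}
\end{equation}

\emph{Step 4: the rest of the circle.}
Condition \eqref{eq:A} reads
\[
\log|P(w)|\le\log P(|w|)-aN\frac{|w|-\re w}{(1+|w|)^2}.
\]
Since $0\le f_P'\le N$, the right side has gradient at most $CN$ on $|w|\ge r_0/2$. Insert this in \eqref{eq:block1}, and use \eqref{eq:block2} at $z=r$. For $\theta_0\le|\theta|\le\pi$ we get
\[
|Q(re^{i\theta})|\le Q(r)\,M^Ce^{-cM\delta^2}\le\frac{Q(r)}{2\pi M},
\]
the last step by \eqref{eq:large}. Cauchy's formula and \eqref{eq:central} now give
\[
q_kr^k\ge\frac{Q(r)}{2\pi M}>0.
\]

\emph{Step 5: normalization.}
All coefficients of $Q$ are positive, and we rescale so that $Q(1)=1$. By \eqref{eq:Z}, $q_0$ and $q_n$ are at least $(1+K)^{-n}$. Moreover $Q(r)r^{-k}\ge\min(q_0,q_n)$ for all $r>0$ and $0\le k\le n$. Steps 2 and 4 thus give
\[
q_k\ge\frac{(1+K)^{-n}}{7M}\ge e^{-C_0L}.
\]

For the last assertion take $\delta=\min(\delta(P),1)$, and use the trivial factorization if $N<L$. The lower bound is Proposition~\ref{prop:lower}.
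\end{proof}

The hypotheses are also necessary for the conclusion. We thus obtain a counterpart, for bounded summands, of the description of Poisson-binomial laws by real zeros.

\begin{corollary}[Characterization]
Let $(P_j)$ be probability polynomials whose degrees tend to infinity. The following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item there are $K,a,\delta$ such that $P_j\in\cC(K,a,\delta)$ for all large $j$;
\item there are $D$ and $\gamma>0$ such that, for all large $j$, $P_j$ is a product of probability polynomials of degree at most $D$ with all coefficients at least $\gamma$.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} shows that (i) implies (ii). Conversely, let $Q$ be a factor as in (ii). Cauchy's bound on the zeros and Proposition~\ref{prop:lower} give \eqref{eq:Z} with $K=1+1/\gamma$ and $\delta=\min(1,\pi/D)$. For $r\le1$ we have $Q(r)\le1$ and
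\[
Q(r)-|Q(re^{i\theta})|\ge\gamma\bigl(1+r-|1+re^{i\theta}|\bigr)\ge\gamma\,\omega(r)(1-\cos\theta).
\]
Hence $|Q(re^{i\theta})|\le Q(r)e^{-\gamma\omega(r)(1-\cos\theta)}$, and reversal gives the same for $r\ge1$. There are at least $\deg P_j/D$ factors, so \eqref{eq:A} holds with $a=\gamma/D$.
\end{proof}

\subsection{Sharpness of the exponents}

For $N\ge2m$, the normalization of $(1+z^m)(1+z)^{N-m}$ has its zeros on the unit circle and satisfies \eqref{eq:A} with $a=1/2$. It has $\delta(P)=\pi/m$ and $D(P)=m$, so it attains the lower bound in \eqref{eq:main}. The upper bound is attained up to the logarithm.

\begin{proposition}[Quadratic lower bound]
Let $0<\delta\le1$. For large $N$, the normalization $P$ of $(1-2z\cos\delta+z^2)(1+z)^{N-2}$ is a probability polynomial in $\cC(1,\frac12,\delta)$, and $D(P)\ge\delta^{-2}\log2$.
\end{proposition}

\begin{proof}
Let $q$ be the quadratic factor. Put $s=\cos\delta$, $t=(r+1/r)/2$ and $y=1-\cos\theta$. Then $q(r)=2r(t-s)$, and
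\[
\frac{|q(re^{i\theta})|^2}{4r^2}=(t-s)^2+y(2ts-2+y)\le(t-s+y)^2.
\]
Since $t-s\ge t(1-s)$ and $1/t\le4\omega(r)$, we get
\[
|q(re^{i\theta})|\le q(r)\exp\bigl(4\omega(r)y/(1-s)\bigr).
\]
Thus \eqref{eq:A} holds with $a=1/2$ once $N\ge4+8/(1-s)$. For large $N$, Theorem~\ref{thm:main} shows that $P$ is a probability polynomial.

Every positive factorization has a factor $Q$ proportional to $q(z)(1+z)^m$. The inequality $|Q(e^{2i\delta})|\le Q(1)$ reads $(1+2s)s^m\le1$. As $s\ge1/2$ and $s\ge e^{-\delta^2}$, it forces $m\ge\delta^{-2}\log2$.
\end{proof}

\section{Interacting lattice gases}
\label{sec:gas}

\begin{definition}[Lattice gas]
Let $\Delta\ge1$ and $0<\eta\le1/2$, and let $V$ be the vertex set of a graph with $N$ vertices and maximum degree at most $\Delta$. A \emph{$(\Delta,\eta)$-gas} is a strictly positive probability law $\Pr$ on the subsets $S\subseteq V$ with the following property. For each $v$, the conditional probability that $v\in S$, given all other sites, depends only on the neighbors of $v$ and lies in $[\eta,1-\eta]$. Its \emph{counting polynomial} is $P(z)=\E z^{|S|}$.
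\end{definition}

This is what we mean by a two-state gas with bounded interactions. It includes all Gibbs laws with bounded finite-range interactions, which may be inhomogeneous, many-body, and of either sign. Boundary conditions are arbitrary. Hard-core constraints are excluded.

\subsection{The annulus and aperiodicity}

The following is a standard polymer estimate, proved by Dobrushin's induction \cite{Dobrushin}. Put $t_0=(3e\Delta2^{\Delta+1})^{-1}$.

\begin{lemma}[Polymer bound]
\label{lem:polymer}
Let $w$ be a complex function on the subsets of $V$ that is multiplicative over connected components, with $w(\emptyset)=1$ and $|w(S)|\le t_0^{|S|}$. Then $|\sum_Sw(S)|\ge2^{-N}$.
\end{lemma}

\begin{proof}
Let $Z_U=\sum_{S\subseteq U}w(S)$. We show by induction on $|U|$ that $|Z_U|\ge\frac12|Z_{U\setminus v}|$ for all $v\in U$. We have
\[
Z_U-Z_{U\setminus v}=\sum_Aw(A)Z_{U\setminus\overline A},
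\]
where $A$ runs over the connected subsets of $U$ containing $v$, and $\overline A$ consists of $A$ and its neighbors. By induction, $|Z_{U\setminus\overline A}|\le2^{(\Delta+1)|A|}|Z_{U\setminus v}|$. At most $(e\Delta)^k$ of the sets $A$ have size $k$. The sum is therefore at most $\sum_{k\ge1}3^{-k}|Z_{U\setminus v}|=\frac12|Z_{U\setminus v}|$ in modulus.
\end{proof}

\begin{theorem}[Latent degree of a lattice gas]
\label{thm:gas}
The counting polynomial of a $(\Delta,\eta)$-gas has its zeros in $K^{-1}\le|z|\le K$ and satisfies \eqref{eq:A}, with $K$ and $a$ depending only on $\Delta$ and $\eta$. Consequently \eqref{eq:main} holds with $C=C(\Delta,\eta)$. For any family of $(\Delta,\eta)$-gases,
\[
\sup D(P)<\infty\qquad\text{if and only if}\qquad\inf\delta(P)>0.
\]
\end{theorem}

\begin{proof}
By the Markov property, $w(S)=z^{|S|}\Pr(S)/\Pr(\emptyset)$ is multiplicative over components, and $|w(S)|\le(|z|/\eta)^{|S|}$. Lemma~\ref{lem:polymer} excludes zeros with $|z|\le\eta t_0$. The complement of $S$ is also a $(\Delta,\eta)$-gas, so we may take $K=1/(\eta t_0)$.

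For aperiodicity we condition on part of the sites, as in \cite{DT}. Choose a set $I$ of pairwise nonadjacent vertices with $|I|\ge N/(\Delta+1)$. Given $S\setminus I$, the sites of $I$ are independent. Hence
\begin{equation}
P(z)=\E\Bigl[z^{|S\setminus I|}\prod_{v\in I}(1-\nu_v+\nu_vz)\Bigr],
\qquad\eta\le\nu_v\le1-\eta,
\label{eq:mixture}
\end{equation}
where the $\nu_v$ depend on $S\setminus I$. Each factor satisfies
\[
\frac{|1-\nu+\nu re^{i\theta}|^2}{(1-\nu+\nu r)^2}
=1-\frac{2\nu(1-\nu)r(1-\cos\theta)}{(1-\nu+\nu r)^2}
\le1-\eta\,\omega(r)(1-\cos\theta).
\]
This gives \eqref{eq:A} with $a=\eta/(2\Delta+2)$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\subsection{The Ising transition}

The zero-field Ising ferromagnet on a finite graph, with free boundary conditions, is the gas
\begin{equation}
\Pr(S)\propto e^{-2\beta|\partial S|}.
\label{eq:ising}
\end{equation}
Here $S$ is the set of plus spins and $\partial S$ is the set of edges between $S$ and $V\setminus S$. All zeros of its counting polynomial lie on the unit circle \cite{LY}.

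For the nearest-neighbor model on $\Z^d$, $d\ge2$, let $\beta_c$ be the critical inverse temperature and $m^*(\beta)$ the spontaneous magnetization. We use two known facts.
\begin{enumerate}[label=(\alph*)]
\item If $\beta<\beta_c$, then $\delta(P)$ is bounded below by a positive constant, uniformly over finite $V\subset\Z^d$. If $\beta\ge\beta_c$, then $\delta(P)\to0$ along growing cubes. This is due to Jiang and Newman \cite[Theorem~1 and Corollary~1]{JN}.
\item If $\beta>\beta_c$, then along growing cubes $(2|S|-N)/N$ converges in law to the uniform distribution on $\{\pm m^*(\beta)\}$. This is a standard consequence of the fact that the associated random-cluster model has a single macroscopic cluster, of density $m^*(\beta)$. See \cite{Pisztora,Bodineau} for $d\ge3$ and \cite{CM} for $d=2$.
\end{enumerate}

\begin{corollary}[Emergence of a giant atom]
\label{cor:ising}
Consider the model \eqref{eq:ising} on a finite set $V\subset\Z^d$, $d\ge2$.
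\begin{enumerate}[label=(\roman*)]
\item If $0\le\beta<\beta_c$, then $D(P)\le C(d,\beta)$ for every $V$.
\item If $\beta=\beta_c$, then $D(P)\to\infty$ along growing cubes.
\item If $\beta>\beta_c$, then $\liminf D(P)/N\ge m^*(\beta)>0$ along growing cubes.
\end{enumerate}
\end{corollary}

\begin{proof}
The model is a $(2d,\eta)$-gas with $\eta=1/(1+e^{4d\beta})$. So (i) and (ii) follow from (a) and Theorem~\ref{thm:gas}.

For (iii), spin-flip symmetry shows that $e^{-it/2}P(e^{it/N})$ is real for real $t$. It equals $1$ at $t=0$, and by (b) it converges to $\cos(m^*t/2)$. The limit is negative just beyond $t=\pi/m^*$. Hence $\limsup N\delta(P)\le\pi/m^*$, and Proposition~\ref{prop:lower} applies.
\end{proof}

\begin{remark}
The decomposition in (i) is an exact equality of laws in finite volume. Its summands are built from zeros and do not correspond to blocks of spins. A uniform external field replaces $P(z)$ by $P(\lambda z)/P(\lambda)$, with $\lambda>0$, and leaves $D(P)$ unchanged. The corollary therefore holds in every uniform field.
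\end{remark}

\subsection{Markov chains}

\begin{corollary}[Occupation counts]
Let $(\xi_t)_{t\ge0}$ be a Markov chain on a finite set with a strictly positive transition matrix $T$, and let $A$ be a nonempty proper set of states. Then $\#\{1\le t\le N:\xi_t\in A\}$ is distributed as a sum of independent counts bounded by a constant independent of $N$.
\end{corollary}

\begin{proof}
Conditioning on the states at even times gives a representation \eqref{eq:mixture} with $|I|\ge N/2$ and $\eta=(\min T_{xy})^2$. Hence \eqref{eq:A} holds.

Let $T_s$ be obtained from $T$ by multiplying the columns in $A$ by $s$ and the other columns by $1-s$. If $\pi_0$ is the initial law, then
\[
(1-s)^NP\Bigl(\frac{s}{1-s}\Bigr)=\pi_0T_s^N\mathbf1.
\]
For $0\le s\le1$, the matrix $T_s$ has a simple, strictly dominant eigenvalue $\lambda_s>0$, with a positive right eigenvector and a nonnegative left eigenvector. At $s=0,1$ this follows by applying the Perron--Frobenius theorem to the principal submatrix of the nonzero columns. The spectral projection $\Pi_s$ thus satisfies $\pi_0\Pi_s\mathbf1>0$.

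By perturbation theory and compactness, $\lambda_s^{-N}\pi_0T_s^N\mathbf1$ converges uniformly on a complex neighborhood of $[0,1]$ to a function bounded away from zero. For large $N$, therefore, $P$ has no zeros in a fixed neighborhood of $[0,\infty]$ in the Riemann sphere. This gives \eqref{eq:Z}, and Theorem~\ref{thm:main} applies.
\end{proof}

\section{Factorization entropy at arbitrary temperature}
\label{sec:entropy}

A giant atom need not exhaust the count. We say that a gas has \emph{range $\ell$ on $\Z^d$} if $V$ is a finite subset of $\Z^d$ and adjacent sites are at sup-distance at most the integer $\ell$. In the next two subsections $P$ is the counting polynomial of such a gas, with $\Delta=(2\ell+1)^d$. Unless stated otherwise, constants depend only on $d$, $\ell$ and $\eta$.

\subsection{Binomial parts and shallow valleys}

The first lemma is a form of the Bernoulli-part extraction used in local limit theory \cite{McDonald}.

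\begin{lemma}[Binomial part]
\label{lem:binomial}
For large $N$ we can write $P=(1+z)^bT+E$, where $cN\le b\le N$, the polynomials $T$ and $E$ have nonnegative coefficients, and $E(r)\le e^{-cN}P(r)$ for all $r>0$.
\end{lemma}

\begin{proof}
Write each factor in \eqref{eq:mixture} as $\eta(1+z)$ plus a polynomial with nonnegative coefficients, and expand the product. Let $b=\lfloor\eta|I|/2\rfloor$, and let $E$ collect the terms in which $\eta(1+z)$ is chosen fewer than $b$ times. The other terms give $(1+z)^bT$. At $z=r$, each choice of $\eta(1+z)$ has relative weight $\eta(1+r)/(1-\nu_v+\nu_vr)\ge\eta$. Chernoff's bound gives $E(r)\le e^{-\eta|I|/8}P(r)$.
\end{proof}

The second lemma says that each value of the count in the bulk has subexponential cost at a suitable fugacity. It is the only place where the geometry of $\Z^d$ enters.

\begin{lemma}[Equivalence of ensembles]
\label{lem:valley}
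Let $\epsilon,\tau>0$, and let $N$ be sufficiently large in terms of $\epsilon,\tau,d,\ell,\eta$. For every integer $k$ with $\epsilon N\le k\le(1-\epsilon)N$ there is $r\in[\epsilon\eta,2/(\epsilon\eta)]$ such that $p_kr^k\ge e^{-\tau N}P(r)$.
\end{lemma}

\begin{proof}
Fix a large integer $L$. Let $B$ consist of the sites of $V$ having some coordinate congruent modulo $L$ to one of $y+1,\ldots,y+\ell$. For some $y$ we have $|B|\le d\ell N/L\le\epsilon N/2$. Each component of $V\setminus B$ has at most $L^d$ sites.

Give each $S\subseteq V\setminus B$ the weight $\Pr(S)r^{|S|}$, and let $P_0(r)$ be the total weight. Then $P(r)\le(1+r/\eta)^{|B|}P_0(r)$. Under the normalized weights the components are independent, and each site has conditional odds of occupation in $[\eta r,r/\eta]$. Choose $r$ so that the mean of $|S|$ is $k$. Then
\[
\epsilon N\le k\le\frac{Nr}\eta,\qquad
\frac{\epsilon N}2\le N-|B|-k\le\frac N{\eta r},
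\]
which gives the stated range of $r$.

The variance of $|S|$ is at most $L^dN$. By Chebyshev's inequality, some $k'$ with $|k'-k|\le2\sqrt{L^dN}$ has $p_{k'}r^{k'}\ge P_0(r)/(2N+2)$. Adding a particle changes the probability of a configuration by a factor in $[\eta,1/\eta]$, so double counting gives $\eta/N\le p_{j+1}/p_j\le N/\eta$. Altogether,
\[
p_kr^k\ge P(r)\exp\bigl(-CN/L-C\sqrt{L^dN}\log N\bigr),
\]
where $C$ may depend on $\epsilon$ but not on $L$. Take $L$ large and then $N$ large.
\end{proof}

\subsection{Extensivity}

\begin{theorem}[Extensive latent independence]
\label{thm:extensive}
There are $\epsilon_1,c_0,N_0>0$, depending only on $d,\ell,\eta$, such that the following holds for every gas of range $\ell$ on $\Z^d$ with $N\ge N_0$ sites.
\begin{enumerate}[label=(\roman*)]
\item If $Q$ is a monic real divisor of $P$ of degree at most $\epsilon_1N$, with all zeros in the closed left half-plane, then all coefficients of $P/Q$ are positive.
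\item The particle number is distributed as $Y_0+Y_1+\cdots+Y_J$, where $J\ge c_0N$, the counts $Y_j$ are independent, and $Y_1,\ldots,Y_J$ are nonconstant with values in $\{0,1,2\}$. Moreover
\[
c_0N\le\Sfac(P)\le N\log2.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We choose a small $\tau\in(0,1)$, then $\epsilon_1$ small in terms of $\tau$, and finally $N_0$. The constants $c,c_1,C$ below do not depend on $\tau$. Let $K,a$ be as in Theorem~\ref{thm:gas}. Put $m=\deg Q$ and $P/Q=\sum g_kz^k$.

\emph{Step 1: coefficients near the ends.}
By \eqref{eq:conseq}, $g_1/g_0\ge aN-Km\ge aN/2$, and likewise for the reversal. By Lemma~\ref{lem:edge} there is $\epsilon>0$, independent of $\tau$, such that $g_k>0$ for all $0\le k\le N-m$ outside the range $\epsilon N\le k\le(1-\epsilon)N$. Fix $k$ in this range.

\emph{Step 2: a circle that avoids the zeros of $Q$.}
Let $r'$ be the radius given by Lemma~\ref{lem:valley}. For each zero $\zeta$ of $Q$, the mean of $\log\bigl|r-|\zeta|\bigr|$ over $r\in[r',r'+\tau]$ is at least $\log(\tau/2e)$. For some $r$ in this interval we therefore have $|Q|\ge(\tau/2e)^m$ on $|z|=r$. This radius satisfies $c\le r\le C$. Since $P(r)\le(r/r')^NP(r')$,
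\begin{equation}
p_kr^k\ge e^{-C\tau N}P(r).
\label{eq:valley}
\end{equation}
The region $\Sigma=\{r/2\le|z|\le2r,\ |\arg z|\le\pi/3\}$ is at distance at least $c$ from the left half-plane. For small $\epsilon_1$ it follows that
\begin{equation}
e^{-\tau N}\le|Q(z)|\le e^{\tau N}\qquad\text{on }\Sigma\cup\{|z|=r\}.
\label{eq:Qbound}
\end{equation}

\emph{Step 3: dividing a binomial by $Q$.}
Take $b$ from Lemma~\ref{lem:binomial}. For $j\in\Z$ define
\[
F(z)=\frac{(1+z)^b}{Q(z)},\qquad
F_j=\frac1{2\pi i}\oint_{|z|=r}F(z)z^{-j}\frac{dz}z,\qquad
A_j=(1+r)^br^{-j}.
\]
The $F_j$ are real. We claim that
\begin{equation}
F_j\ge e^{-2\tau N}\binom bj-3e^{-c_1N}A_j,
\label{eq:Fj}
\end{equation}
where the binomial coefficient is zero unless $0\le j\le b$.

Let $\psi(w)=\log F(e^w)-jw$ on $\log\Sigma$. There $|\psi'''|\le CN$, and at real points
\[
\psi''(x)=b\,\omega(e^x)+O(m)\in[cN,CN].
\]
Choose a constant $\theta_0\le\pi/3$ such that $|\psi'''|\le\psi''(x)/\theta_0$ throughout $\log\Sigma$ for all such $x$. Let $s$ minimize $F(t)t^{-j}$ over $t\in[r/2,2r]$. Replace the arc $|\arg z|\le\theta_0$ of the contour by the corresponding arc of radius $s$ and two radial segments. No pole is crossed.

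Away from the new arc, the contour consists of points $z=te^{i\theta}$ with $|\theta|\ge\theta_0$ and $t$ between $r$ and $s$. At these points \eqref{eq:Qbound} gives $|F(z)|\le e^{2\tau N-cN}F(t)$, and convexity of $\psi$ gives
\[
F(t)t^{-j}\le F(r)r^{-j}\le e^{\tau N}A_j.
\]
For small $\tau$, this part of the contour contributes at most $e^{-c_1N}A_j$ in modulus.

If $r/2<s<2r$, then $\psi'(\log s)=0$. Lemma~\ref{lem:gauss} then shows that the new arc contributes at least $F(s)s^{-j}/N$. If $s$ is an endpoint, the bound $\psi''\ge cN$ gives $F(s)s^{-j}\le e^{-cN}F(r)r^{-j}$. Since $|F|\le e^{2\tau N}F(s)$ on the arc, both its contribution and $F(s)s^{-j}$ are then at most $e^{-c_1N}A_j$ in modulus. In either case
\[
F_j\ge F(s)s^{-j}/N-3e^{-c_1N}A_j.
\]
Finally $F(s)s^{-j}\ge e^{-\tau N}(1+s)^bs^{-j}\ge e^{-\tau N}\binom bj$. This proves \eqref{eq:Fj}.

\emph{Step 4: dividing $P$ by $Q$.}
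Write $T=\sum_nt_nz^n$ in Lemma~\ref{lem:binomial}. Since $P/Q$ is a polynomial,
\[
g_k=\sum_nt_nF_{k-n}+\frac1{2\pi i}\oint_{|z|=r}\frac{E(z)}{Q(z)}z^{-k}\frac{dz}z.
\]
We have
\[
\sum_nt_n\binom b{k-n}\ge p_k-E(r)r^{-k},\qquad
\sum_nt_nA_{k-n}\le P(r)r^{-k}.
\]
Hence \eqref{eq:valley}, \eqref{eq:Qbound} and \eqref{eq:Fj} give
\[
\frac{g_kr^k}{P(r)}\ge e^{-2\tau N}\bigl(e^{-C\tau N}-e^{-cN}\bigr)-3e^{-c_1N}-e^{\tau N-cN}.
\]
The right side is positive for small $\tau$ and large $N$. This proves (i).

\emph{Step 5: entropy.}
The sum of $-\re(1/\zeta)$ over the zeros of $P$ equals $p_1/p_0\ge aN$, and each term is at most $K$. So at least $aN/K$ zeros, counted with multiplicity, lie in the open left half-plane. We can therefore choose $J\ge cN$ real irreducible factors with such zeros and with total degree at most $\epsilon_1N$. Each is linear or quadratic and has positive coefficients. By (i), the quotient of $P$ by their product is positive too, which gives the decomposition.

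After normalization, the constant and leading coefficients of each small factor are at least $(1+K)^{-2}$. Its entropy is thus at least a positive constant, and $\Sfac(P)\ge c_0N$. The upper bound holds because a factor of degree $n$ has entropy at most $\log(n+1)\le n\log2$.
\end{proof}

\subsection{Indecomposable counts on expanders}

On an expander, the valley between the two Ising phases is exponentially deep, and the theorem fails completely. The polymer description used below follows Jenssen, Keevash and Perkins \cite{JKP}.

\begin{proposition}[Ising atoms]
\label{prop:expander}
Suppose that a graph has maximum degree at most $\Delta$, and that $|\partial S|\ge h|S|$ whenever $|S|\le N/2$, where $h>0$. If $\beta\ge\beta_0(\Delta,h)$, the counting polynomial of \eqref{eq:ising} is a positive atom. In particular $\Sfac(P)=H(P)\le\log(N+1)$.
\end{proposition}

\begin{proof}
Put $t=e^{-2\beta h}$, and assume $t\le\min(t_0,1/600)$. Rescale $P$ so that $p_0=p_N=1$. Then
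\[
p_k\le\binom Nkt^{\min(k,N-k)}.
\]
Suppose $P=QG$, where $Q$ and $G$ are monic with nonnegative coefficients and $1\le m=\deg Q\le N/2$. Their zeros lie on the unit circle, so $Q(0)=G(0)=1$. Hence $1\le p_m\le(eNt/m)^m$, and $m\le etN\le N/6$.

Let $P_-$ and $G_-$ consist of the terms of $P$ and $G$ of degree at most $N/2$. The coefficient of $z^k$ in $QG_--P_-$ lies in $[0,p_k]$, and it vanishes unless $N/2<k\le2N/3$. At a zero $\zeta$ of $Q$ we therefore have
\[
|P_-(\zeta)|\le2^Nt^{N/3}.
\]
Define $w(S)=e^{-2\beta|\partial S|}\zeta^{|S|}$ if all components of $S$ have size at most $N/2$, and $w(S)=0$ otherwise. This weight is multiplicative over components, and $|w(S)|\le t^{|S|}$. The sets with $|S|\le N/2$ contribute exactly $P_-(\zeta)$ to $\sum_Sw(S)$. Lemma~\ref{lem:polymer} gives
\[
2^{-N}\le2^Nt^{N/3}+2^Nt^{N/2}\le4^Nt^{N/3}.
\]
This forces $t\ge1/512$, a contradiction.
\end{proof}

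\section{Open problems}
\label{sec:open}

Several natural questions are not settled by these arguments.
\begin{enumerate}[leftmargin=2em]
\item Decide whether the logarithm in \eqref{eq:main} can be removed, and find the best power of $\delta(P)$ when $P$ is restricted to lattice gases with fixed $\Delta$ and $\eta$.
\item Decide whether $D(P)/N\to m^*(\beta)$ for the Ising model on growing cubes, and find the growth rate of $D(P)$ at $\beta_c$.
\item Determine whether $\Sfac(P)/N$ converges for translation-invariant interactions, and whether the limit depends only on the limiting distribution of the zeros.
\item Extend the factorization theorem to hard-core gases, interacting quantum systems, and counts with infinite support.
\end{enumerate}

\section{Conclusion}

For two-state gases with bounded interactions on graphs of bounded degree, the Lee--Yang angle determines the latent degree up to a power. A uniform zero-free sector is thus equivalent to an exact representation of the count by bounded independent processes. In the Ising ferromagnet on $\Z^d$, $d\ge2$, this representation is lost at the critical temperature, below which a giant atom appears. For finite-range interactions on $\Z^d$, an extensive number of small independent processes survives at every positive temperature, so the factorization entropy scales with the volume.

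\end{document}
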